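# A short proof of the interleaving bound for anomaly detection with DTM filtrations

Claude

*Autonomous unpublished manuscript*

## Abstract

In this article, we give a short, self-contained proof of the main theorem of Bois, Tervil and Oudre (2024). That theorem compares the distance to measure filtration of a sampled, noisy time series containing anomalies with the filtration of its normal part. We view both delay embeddings as functions on one time interval and construct the interleaving directly, without optimal transport, intermediate filtrations or stability theorems. The proof covers the Čech and Vietoris-Rips filtrations, needs fewer assumptions, and improves the dependence on sampling and noise.

## 1 Introduction

Many time series, such as electrocardiograms, consist of a few frequent patterns interrupted by rare anomalies. A delay embedding turns the patterns into loops, which can be studied with persistent homology (Perea & Harer, 2015). Bois et al. (2024) separate frequent loops from rare ones with the filtrations of Anai et al. (2020), which are weighted by the distance to a measure (DTM) of Chazal et al. (2011). Their Theorem 1 supports this method by bounding the interleaving distance between the filtration of the data and that of the clean, continuous, normal signal.

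The only proof of this theorem that we know is the original one. It removes noise, sampling and anomalies separately, and builds a transport plan for each. It then applies Propositions 4.3 and 4.4 of Anai et al. (2020). The first of these rests in turn on two stability results for weighted filtrations and on the Lipschitz and Wasserstein stability properties of the DTM.

Our starting point is that the data and the normal curve are already paired by time. The DTM at a point is its smallest root mean square distance to the curve over a fraction $m$ of the time. One triangle inequality in $L^2$ therefore accounts for sampling, noise, anomalies and a change of base point at once. The interleaving is then given by two explicit maps, each checked in one line.

Several ideas come from earlier work, although we prove everything we use apart from textbook facts. Our formula for the DTM is a parametrized form of the submeasure formula of Chazal et al. (2011); see also Buchet et al. (2016). Interleaving through inclusions of balls and contiguous maps is standard (Chazal et al., 2014; Buchet et al., 2016). Sending an outlier to its nearest point in the support is the idea of Proposition 4.4 of Anai et al. (2020), and Vishwanath et al. (2022) obtain a related bound for median-of-means weights. The bound on the DTM along the normal curve appears in the proof of Proposition 7 of Bois et al. (2024). We derive it by counting values, in the spirit of Banach's indicatrix, which avoids having to check that time intervals around different occurrences are disjoint.

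**Contributions.**

- We prove the theorem by a single direct comparison of the two filtrations.
- We replace the factor $m^{-1/2}+2$ on the sampling and noise errors by $3$, and we drop the assumption that different loops have negligible intersections.
- We make the null sequence $b_n$ of the theorem explicit. It equals the modulus of continuity used in the original proof for all large $n$, and an example shows that a correction is needed otherwise.

Section 2 recalls the setting, and Section 3.1 proves two known facts. Section 3.2 contains the theorem and its new proof. Section 3.3 gives the example, which is not part of the proof.

## 2 Background and problem formulation

### 2.1 Model

An *atom* of length $l$ is a continuous real function that vanishes outside $]0,l[$. An *occurrence* is a translate of an atom to an interval $[s,s+l]\subset[0,1]$. The *signal* is $\mathbf{x}=\mathbf{x_n}+\mathbf{x_a}$. Here $\mathbf{x_n}$ is the sum of $k_{\mathbf{n}_i}\ge1$ occurrences of each normal atom $\mathbf{n}_i$, for $1\le i\le M_\mathbf{n}$. Likewise, $\mathbf{x_a}$ is the sum of $k_{\mathbf{a}_i}$ occurrences of each abnormal atom $\mathbf{a}_i$, of length $l_{\mathbf{a}_i}$, for $1\le i\le M_\mathbf{a}$.

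We observe $\mathbf{y}=\mathbf{x}+\boldsymbol\varepsilon$ at the times $t_i=\frac{i}{n-1}$, $0\le i<n$, where the *noise* $\boldsymbol\varepsilon$ is any bounded function. We write

$$k=\min_i k_{\mathbf{n}_i},\qquad \rho=\sum_{i=1}^{M_\mathbf{a}}k_{\mathbf{a}_i}l_{\mathbf{a}_i},\qquad \omega_n=\sup_{|t-s|\le\frac1{n-1}}\big|\mathbf{x}[t]-\mathbf{x}[s]\big|.$$

### 2.2 Topological data analysis background

Fix $m\in\,]0,1[$.

**Definition 1** (DTM). *For a probability measure $\mu$ on $\mathbb R^d$ and $z\in\mathbb R^d$, let*

$$\delta_{\mu,u}(z)=\inf\{r>0\mid\mu(\bar B(z,r))>u\},\qquad d_{\mu,m}(z)=\Big(\frac1m\int_0^m\delta_{\mu,u}(z)^2\,du\Big)^{1/2}.$$

**Definition 2** (Weighted filtrations, $p=1$). *For $P\subset\mathbb R^d$, $f:P\to\mathbb R^+$, $x\in P$ and $\alpha\ge0$, let*

$$\bar B_f(x,\alpha)=\{z\in\mathbb R^d\mid\|z-x\|+f(x)\le\alpha\}.$$

*At level $\alpha$, the Čech filtration is the union of these balls. The Vietoris-Rips filtration is the flag complex of the finite sets $\sigma\subset P$ such that $\bar B_f(x,\alpha)\cap\bar B_f(x',\alpha)\ne\emptyset$ for all $x,x'\in\sigma$. We write $V[P,f]$ for either filtration.*

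Two filtrations are $\eta$-*interleaved* if each one at level $\alpha$ is contained in the other at level $\alpha+\eta$. Two persistence modules are $\eta$-interleaved if there are morphisms in both directions that raise the level by $\eta$ and whose two composites are the structure maps. In both cases, $d_i$ is the infimum of such $\eta$. Vietoris-Rips complexes on different vertex sets cannot contain each other, so for them $d_i$ refers, as usual, to the persistent homology modules in any given degree.

### 2.3 Delay embeddings

As in Bois et al. (2024), the dimension $d\ge2$ and the integer delay $\hat\tau\ge1$ are fixed, and $\tau=\frac{\hat\tau}{n-1}$. Let

$$N=n-(d-1)\hat\tau\ge2,\qquad T=1-(d-1)\tau=\frac{N-1}{n-1}.$$

The *delay embedding* of a function $\mathbf s$ is

$$S[t]=(\mathbf s[t],\mathbf s[t+\tau],\dots,\mathbf s[t+(d-1)\tau]),\qquad t\in[0,T].$$

We denote by $X,X_\mathbf{n},X_\mathbf{a},Y$ the embeddings of $\mathbf{x},\mathbf{x_n},\mathbf{x_a},\mathbf{y}$, and also their images. The observed point cloud is $\hat Y=(Y[t_i])_{0\le i<N}$, and $\mu_{\hat Y}$ is its empirical measure, counted with multiplicity.

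Let $\lambda$ be the Lebesgue measure and $\mathbb P=\lambda/T$ the uniform probability on $[0,T]$. For a bounded measurable map $U:[0,T]\to\mathbb R^d$, let $\mu_U$ be its law under $\mathbb P$. In particular, $\mu_{X_\mathbf{n}}$ is the measure of Definition 11 of Bois et al. (2024).

## 3 Theoretical study

### 3.1 Two known facts on DTM filtrations

For a measurable set $E\subset[0,T]$ with $\mathbb P(E)=m$, let

$$\|U\|_E=\Big(\frac1m\int_E\|U[t]\|^2\,d\mathbb P(t)\Big)^{1/2}.$$

This is a seminorm, and it agrees with the Euclidean norm on constant maps.

**Proposition 1.** *For all $z\in\mathbb R^d$, we have $d_{\mu_U,m}(z)=\min_{\mathbb P(E)=m}\|U-z\|_E$.*

*Proof.* The nondecreasing function $\delta(u)=\delta_{\mu_U,u}(z)$ on $]0,1[$ is the quantile function of $h=\|U-z\|$, so it has the same law as $h$. With $r=\delta(m)$, every $E$ of probability $m$ satisfies

$$\int_Eh^2\,d\mathbb P\ \ge\ mr^2-\int(r^2-h^2)_+\,d\mathbb P\ =\ \int_0^m\delta(u)^2\,du.$$

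Equality holds when $\{h<r\}\subset E\subset\{h\le r\}$. Such an $E$ exists because $\mathbb P(h<r)\le m\le\mathbb P(h\le r)$ and $\mathbb P$ has no point masses. $\square$

**Proposition 2.** *Let $\phi:P\to Q$ and $\psi:Q\to P$ be maps, and let $\eta\ge 0$. Suppose that for all $x\in P$ and $y\in Q$,*

$$\|x-\phi(x)\|+g(\phi(x))\le f(x)+\eta,\qquad\|y-\psi(y)\|+f(\psi(y))\le g(y)+\eta.$$

*Then $d_i(V[P,f],V[Q,g])\le\eta$.*

*Proof.* The triangle inequality gives

$$\bar B_f(x,\alpha)\subset\bar B_g(\phi(x),\alpha+\eta),\qquad\bar B_g(y,\alpha)\subset\bar B_f(\psi(y),\alpha+\eta).$$

Taking unions settles the Čech case.

In the Vietoris-Rips case, these inclusions make $\phi$ and $\psi$ simplicial maps that raise the level by $\eta$. At level $\alpha+2\eta$, the balls of $x$ and of $\psi\phi(x)$ both contain $\bar B_f(x,\alpha)$. So if $\sigma$ is a simplex at level $\alpha$, then $\sigma\cup\psi\phi(\sigma)$ is a simplex at level $\alpha+2\eta$. Thus $\psi\phi$ is contiguous to the inclusion and induces the same map in homology. The same holds for $\phi\psi$. $\square$

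### 3.2 Upper bound on the interleaving distance

#### 3.2.1 Assumption of the theorem

The *window* of an occurrence on $[s,s+l]$ is the interval $[s-(d-1)\tau,\,s+l]$. The embedding of the occurrence vanishes outside the interior of its window.

**Assumption 1.** *The windows are contained in $[0,T]$ and have pairwise disjoint interiors.*

This is Assumption 4 of Bois et al. (2024), as described in their text and their Remark 5 and as used in their proof: every occurrence is complete and traces its own loop from $0$ to $0$.

On a window, $X$ is therefore a loop that depends only on the atom, and $X$ vanishes outside the windows. For $1\le j\le k$, let $J_j$ be the union, over the normal atoms, of the window of the $j$-th occurrence. The compact sets $J_1,\dots,J_k$ have finite pairwise intersections, and

$$\text{on each }J_j,\ X\text{ coincides with }X_\mathbf{n}\text{ and visits every point of }X_\mathbf{n}.\tag{1}$$

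#### 3.2.2 Theorem statement

Let $f=d_{\mu_{X_\mathbf{n}},m}$ and $g=d_{\mu_{\hat Y},m}$, and let $\|\cdot\|_2$ be the norm of $L^2([0,1])$.

**Theorem 1.** *Suppose that Assumption 1 holds and that $\mathbf{x_n}$ is continuously differentiable. Let*

$$\Delta=\sqrt d\,(\omega_n+\|\boldsymbol\varepsilon\|_\infty),\qquad A=\sqrt{\frac d{mT}}\,\|\mathbf{x_a}\|_2,\qquad c=\sqrt{\frac d3}\cdot\frac{m\|\mathbf{x_n'}\|_\infty}{k}.$$

*Then, for the Čech and Vietoris-Rips filtrations,*

$$d_i(V[\hat Y,g],V[X_\mathbf{n},f])\le\Delta+A+\max(2\Delta,c).\tag{2}$$

*In particular,*

$$\begin{aligned}d_i(V[\hat Y,g],V[X_\mathbf{n},f])\le{}&(b_n+\|\boldsymbol\varepsilon\|_\infty)\sqrt d\,\big(m^{-\frac12}+2\big)\\&+m^{-\frac12}\sqrt d\,\|\mathbf{x_a}\|_\infty\sqrt{\sum_{i=1}^{M_\mathbf{a}}k_{\mathbf{a}_i}l_{\mathbf{a}_i}}+\sqrt{\frac d3}\cdot\frac{m\|\mathbf{x_n'}\|_\infty}{\min_i(k_{\mathbf{n}_i})},\end{aligned}\tag{3}$$

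*where $b_n\to0$. The sequence $b_n$ does not depend on $m$ or $\boldsymbol\varepsilon$, and $b_n=\omega_n$ for all large $n$.*

Inequality (3) is Theorem 1 of Bois et al. (2024). The proof has three steps:

- **Comparison step:** $f$ and $g$ are close everywhere.
- **Repetition step:** $f$ is small on the normal curve.
- **Matching step:** two maps satisfy the hypothesis of Proposition 2.

**Remark 1.** *Assumptions 3 and 5 of Bois et al. (2024) are not needed. The latter asks that distinct loops meet in a $\mu_X$-null set away from $0$, which is restrictive. Indeed, every loop leaves $0$ along the last coordinate axis, so among three nonzero atoms, two always share a segment of positive measure.*

#### 3.2.3 Comparison step

Cut $[0,T]$ into $N$ equal consecutive intervals $I_0,\dots,I_{N-1}$. Set $Z[t]=Y[t_i]$ on $I_i$, choosing either value at a common endpoint. Then $\mu_Z=\mu_{\hat Y}$.

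The interval $I_i$ has length $\frac TN<\frac1{n-1}$. It contains $t_i=\frac{iT}{N-1}$, because $\frac iN\le\frac i{N-1}\le\frac{i+1}N$. Comparing coordinates, we get

$$\|Z[t]-X[t]\|\le\Delta\qquad\text{for all }t\in[0,T].\tag{4}$$

**Proposition 3.** *For all $x,y\in\mathbb R^d$, we have $|g(y)-f(x)|\le\|x-y\|+\Delta+A$.*

*Proof.* Let $\mathbb P(E)=m$. Each of the $d$ coordinates of $X_\mathbf{a}$ is a translate of $\mathbf{x_a}$, so $\|X_\mathbf{a}\|_E\le A$. Since $Z-X_\mathbf{n}=(Z-X)+X_\mathbf{a}$, the triangle inequality and (4) give

$$\big|\,\|Z-y\|_E-\|X_\mathbf{n}-x\|_E\,\big|\le\|x-y\|+\Delta+A.$$

The same bound holds for the difference of the two minima over $E$, which are $g(y)$ and $f(x)$ by Proposition 1. $\square$

#### 3.2.4 Repetition step

**Proposition 4.** *For all $x\in X_\mathbf{n}$, we have $f(x)\le c$.*

*Proof.* The function $h(t)=\|X_\mathbf{n}[t]-x\|$ vanishes somewhere and is $L$-Lipschitz, with $L=\sqrt d\,\|\mathbf{x_n'}\|_\infty$. Let $0<u<m$ and $0<r<\delta_{\mu_{X_\mathbf{n}},u}(x)$. Then $\mathbb P(h\le r)\le u<1$, so $h$ exceeds $r$ somewhere and hence takes every value in $[0,r]$. By (1), it does so on each $J_j$.

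An $L$-Lipschitz function multiplies Lebesgue measure by at most $L$, so

$$kr\le\sum_{j=1}^kL\,\lambda(J_j\cap\{h\le r\})\le LT\,\mathbb P(h\le r)\le Lu.$$

Thus $\delta_{\mu_{X_\mathbf{n}},u}(x)\le Lu/k$, and $f(x)^2\le\frac1m\int_0^m(Lu/k)^2\,du=c^2$. $\square$

#### 3.2.5 Matching step

*Proof of Theorem 1.* For $x\in X_\mathbf{n}$, use (1) to choose a time $t$ with $X[t]=x$, and set $\phi(x)=Z[t]\in\hat Y$. By (4), $\|x-\phi(x)\|\le\Delta$, so Proposition 3 gives

$$\|x-\phi(x)\|+g(\phi(x))\le f(x)+3\Delta+A.$$

For $y\in\hat Y$, let $\psi(y)$ be a nearest point of the compact set $X_\mathbf{n}$. By Proposition 1, $f(y)$ is a root mean square of distances from $y$ to points of $X_\mathbf{n}$, so $\|y-\psi(y)\|\le f(y)$. Propositions 4 and 3 give

$$\|y-\psi(y)\|+f(\psi(y))\le f(y)+c\le g(y)+\Delta+A+c.$$

Proposition 2 now yields (2).

To obtain (3), set

$$b_n=\omega_n+e_n,\qquad e_n=\big(T^{-1/2}\|\mathbf{x_a}\|_2-\sqrt\rho\,\|\mathbf{x_a}\|_\infty\big)_+.$$

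The right side of (2) is at most $3\Delta+A+c$. Moreover, $3\le m^{-1/2}+2$ and $A\le m^{-1/2}\sqrt d\,(\sqrt\rho\,\|\mathbf{x_a}\|_\infty+e_n)$. This proves (3).

Finally, $\mathbf{x_a}$ is continuous, is carried by intervals of total length $\rho$, and vanishes at their endpoints. So either $\mathbf{x_a}=0$ or $\|\mathbf{x_a}\|_2<\sqrt\rho\,\|\mathbf{x_a}\|_\infty$. Since $T\to1$, we have $e_n=0$ for all large $n$. By uniform continuity, $\omega_n\to0$. $\square$

### 3.3 The choice of the sequence $b_n$

The statement in Bois et al. (2024) only requires $b_n\to0$, but their proof takes $b_n=\omega_n$ for every $n$. It assigns mass $l$ to an abnormal occurrence of length $l$, whereas the window of that occurrence has mass $(l+(d-1)\tau)/T$. The following example shows that (3) can fail with $\omega_n$ in place of $b_n$. The correction $e_n$ is therefore not an artifact of our proof.

Take $d=2$, $\tau=\frac1{100}$ and $\boldsymbol\varepsilon=0$. Place the following occurrences with disjoint windows in $[0,T]$:

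- one occurrence of the abnormal atom $\max(-1,\min(1,K\sin(20\pi t)))$, of length $\rho=\frac1{10}$;
- ten occurrences of the normal atom $-\beta\sin^3(40\pi t)$, of length $\frac1{20}$.

Fix $K$ large, so that $\|\mathbf{x_a}\|_2^2>T\rho$. Consider the instances $n=100\hat\tau+1$, $m=1-\frac1N$, $\beta=\frac1n$, as $\hat\tau\to\infty$. With $\omega_n$ in place of $b_n$, the right side of (3) tends to $\sqrt{2\rho}$.

A weighted filtration is empty until the level reaches its smallest weight. Hence $d_i\ge\min_{\hat Y}g-c$, already for homology in degree $0$, and here $c\to0$. Since $Z\to X_\mathbf{a}$ uniformly, $m\to1$, and $X_\mathbf{a}$ has mean zero, Proposition 1 gives, uniformly for $y\in\hat Y$,

$$g(y)^2=\int\|X_\mathbf{a}-y\|^2\,d\mathbb P+o(1)=\frac2T\|\mathbf{x_a}\|_2^2+\|y\|^2+o(1).$$

Therefore $\liminf d_i\ge\sqrt{2/T}\,\|\mathbf{x_a}\|_2>\sqrt{2\rho}$, and the uncorrected inequality fails in these instances once $\hat\tau$ is large. The right side of (2) tends to $\sqrt{2/T}\,\|\mathbf{x_a}\|_2$, so (2) is asymptotically an equality.

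The example also satisfies Assumption 5 of Bois et al. (2024). For large $K$, the part of the abnormal loop near $0$ lies on the half-axes $\{0\}\times\mathbb R^+$ and $\mathbb R^-\times\{0\}$. The small normal loop meets them at only two nonzero points, each visited finitely many times.

## 4 Conclusion

Once the data and the normal curve are parametrized by the same time variable, the theorem of Bois, Tervil and Oudre follows from a triangle inequality in $L^2$, the intermediate value theorem and two explicit maps. The separation of the atoms enters the proof of (2) only through (1). That bound therefore holds for any other model in which the whole normal curve is traversed $k$ times.

## References

H. Anai, F. Chazal, M. Glisse, Y. Ike, H. Inakoshi, R. Tinarrage and Y. Umeda. DTM-based filtrations. In *Topological Data Analysis: The Abel Symposium 2018*. Springer, 2020. arXiv:1811.04757.

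A. Bois, B. Tervil and L. Oudre. A persistent homology-based algorithm for unsupervised anomaly detection in time series. *Transactions on Machine Learning Research*, 2024.

M. Buchet, F. Chazal, S. Y. Oudot and D. R. Sheehy. Efficient and robust persistent homology for measures. *Computational Geometry*, 58, 2016. arXiv:1306.0039.

F. Chazal, D. Cohen-Steiner and Q. Mérigot. Geometric inference for probability measures. *Foundations of Computational Mathematics*, 11, 2011.

F. Chazal, V. de Silva and S. Oudot. Persistence stability for geometric complexes. *Geometriae Dedicata*, 173, 2014.

J. A. Perea and J. Harer. Sliding windows and persistence: an application of topological methods to signal analysis. *Foundations of Computational Mathematics*, 15, 2015.

S. Vishwanath, B. K. Sriperumbudur, K. Fukumizu and S. Kuriki. Robust topological inference in the presence of outliers (also titled *Adversarially robust topological inference*). arXiv:2206.01795, 2022.
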